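\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cp}{Cap}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\hat{\mathcal{H}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{\Large\textbf{A Polynomial Threshold for the Null Space of the Hessian Spline Penalty}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hessian spline on a flat manifold replaces bending energy by a matrix assembled from local quadratic fits to $N$ random points. Bending energy vanishes only on locally affine functions, and we ask when the matrix has the same property. We answer this in every dimension $d\geq2$, for exact local coordinates and neighborhoods of a common radius holding on the order of $K$ points. The threshold is $K\asymp N^{1/\kappa}$ with $\kappa=(d-1)\binom{d+2}{2}$, which is $N^{1/6}$ for surfaces. Above it the two null spaces agree. At the threshold the number of extra null directions is asymptotically Poisson with an explicit mean, and below it that number obeys a law of large numbers. We also show that every extra null vector is, modulo affine functions, supported on tiny clusters of data points. Consequences are drawn for heavy smoothing and for prediction at unlabeled points.
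\end{abstract}

\section{Introduction}

On a connected flat $d$-dimensional manifold $\M$ with a positive probability density $\rho$, consider the bending energy
\begin{equation*}
\mathcal{H}(f)=\int_{\M}\lVert\Hess_f(x)\rVert_F^2\,\rho(x)\,dx.
\end{equation*}
Its null space $\mathcal{N}$ consists of the locally affine functions. The dimension $\nu$ of $\mathcal N$ is $d+1$ for a Euclidean domain, $2$ for a cylindrical surface and $1$ for a torus.

Given i.i.d.\ points $x_1,\dots,x_N$ with density $\rho$ and responses $\mathbf y\in\R^N$, Kim \cite{kim} defines the \textit{Hessian spline}
\begin{equation*}
\hat g=(I_N+\lambda\HH)^{-1}\mathbf y,
\end{equation*}
where $\HH$ is the matrix of the Hessian Eigenmaps algorithm \cite{dg}. For $f\in\R^N$, let $P_i^f$ be the quadratic polynomial fitted to $f$ by least squares on a neighborhood $S_i$ of $x_i$. Up to normalization,
\begin{equation}\label{penalty}
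f^{\top}\HH f=\frac1N\sum_{i=1}^N\lVert\Hess_{P_i^f}\rVert_F^2 .
\end{equation}

The component of $\mathbf y$ in $\ker\HH$ passes through the smoother unchanged for every $\lambda$. This kernel contains $\mathcal N(\mathbf X)$, the restrictions of elements of $\mathcal N$ to the sample. \textit{How large must the neighborhoods be for it to contain nothing else?}

There are $Nd(d+1)/2$ equations in $N$ unknowns, so one might expect the $\log N$ neighbors needed for connectivity to suffice. We show that a surface needs on the order of $N^{1/6}$ neighbors, and a $3$-manifold $N^{1/20}$. Section 3 states the result, including the limit law of $\dim\ker\HH$. Section 4 proves it, and Section 5 returns to splines.

\bigskip
The closest earlier work is by Ye and Zhi \cite{yz}. They give deterministic conditions for the discrete Hessian to have the correct null space, and a modification of the nearest-neighbor sets that ensures it. Chen and Wu \cite{cw} prove convergence of the local Hessian estimate for a smooth function, which does not control rough null vectors. Lin and Chen \cite{lc} view the rows of the estimator as local affine relations and propose replacing them by random ones. If \textit{all} local affine relations are imposed, the question becomes that of affine rigidity \cite{zz,gglt}. For generic points it then suffices that the neighborhood graph be $(d+1)$-connected \cite{gglt}, which for random geometric graphs happens at logarithmic degree \cite{penrose}. We know of no earlier threshold for the matrix (\ref{penalty}) on a random sample.

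Several ideas are borrowed. Vertices with identical neighborhoods are known to produce repeated eigenvalues of random geometric graphs \cite{ngb}. Costello and Vu \cite{cv} showed that local obstructions explain the corank of an Erd\H{o}s--R\'enyi graph. Differentiating an identity at a generic configuration is a standard device in rigidity theory \cite{connelly}, and Lemma \ref{patterns} uses a simple count of zero patterns in the spirit of \cite{rbg}.

Two conventions delimit the result. First, we use neighborhoods of a common radius, the variant suggested in \cite[Section 5.4]{kim} to improve stability. Second, the fits are made in exact local isometric coordinates. These are what local PCA returns when a Euclidean domain is placed rigidly in feature space. We do not treat nearest-neighbor sets of fixed cardinality, or the PCA error of a curved embedding.

\section{Theory}

\subsection{Local Quadratic Fits}

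Let $d\geq2$ and let $\R^d/\Gamma$ be a complete flat manifold, in which all distances are measured. Let $\M\subset\R^d/\Gamma$ be a compact connected $d$-dimensional submanifold with smooth, possibly empty, boundary. The density $\rho$ is continuous and strictly positive on $\M$, and zero elsewhere. Balls are closed, and
\begin{equation*}
S_i=\{j: x_j\in B(x_i,\epsilon)\},\qquad K=N\epsilon^d .
\end{equation*}
We assume throughout that $N^a\leq K\leq N^{1-a}$ for some fixed $a>0$. With high probability, meaning probability tending to $1$, every $S_i$ then has order $K$ elements. We often identify a point with its index.

Let $\mathcal P_1\subset\mathcal P_2$ be the polynomials of degree at most $1$ and at most $2$ in a local isometric chart. These spaces do not depend on the chart. Put
\begin{equation*}
q=\dim\mathcal P_2=\binom{d+2}{2},\qquad \kappa=(d-1)q .
\end{equation*}
By the normal equations, $f\in\ker\HH$ if and only if for every $i$ there is $\ell_i\in\mathcal P_1$ with
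\begin{equation}\label{normal}
\sum_{k\in S_i}\big(f_k-\ell_i(x_k)\big)P(x_k)=0\qquad\text{for all }P\in\mathcal P_2 .
\end{equation}
In that case $\ell_i=P_i^f$. Let $Q_i$ be the orthogonal complement of $\mathcal P_1$ in $\mathcal P_2$ for the inner product $\sum_{k\in S_i}P(x_k)\tilde P(x_k)$. Condition (\ref{normal}) says that $f$ is orthogonal to $Q_i$ on $S_i$. The Gram--Schmidt rows of \cite{dg,kim} form a basis of $Q_i$, so their normalization has no effect on the null space.

\subsection{Generic Points}

All charts will be local inverses of the covering map $\R^d\to\R^d/\Gamma$. Let $\F_0$ be the countable field generated by the coefficients of the elements of $\Gamma$. Almost surely, for every choice of lifts, the $dN$ coordinates of the sample are algebraically independent over $\F_0$. They generate a field $\F\supset\F_0$ that does not depend on the lifts.

In particular, within a chart, an affine function is determined by its values at any $d+1$ sample points. Likewise, the evaluations at any $q$ or fewer sample points are linearly independent on $\mathcal P_2$. The entries of $\HH$ lie in $\F$, so the null vectors supported in any given set have a basis in $\F^N$.

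\begin{lemma}\label{jets}
Let $j\in S_i$ and $0\neq e\in\mathcal P_1$. The functionals $P\mapsto\partial_\alpha(eP)(x_j)$, $1\leq\alpha\leq d$, do not all vanish on $Q_i$. If $e(x_j)\neq0$, then together with $P\mapsto P(x_j)$ they are $d+1$ linearly independent functionals on $Q_i$.
\end{lemma}

\begin{proof}
By the product rule it suffices to show that $P\mapsto(P(x_j),\nabla P(x_j))$ maps $Q_i$ onto $\R^{d+1}$. This means $Q_i+\mathcal J=\mathcal P_2$, where $\mathcal J$ is the space of quadratic forms in $x-x_j$. Taking orthogonal complements, we need
\begin{equation*}
\ell\longmapsto\sum_{k\in S_i}\ell(x_k)(x_k-x_j)(x_k-x_j)^{\top}
\end{equation*}
to be injective on $\mathcal P_1$. The minors of this map are integer polynomials in the coordinates, so one example suffices. Put $d+1$ of the points at $\mathbf e_1,\dots,\mathbf e_d,\mathbf e_1+\mathbf e_2$ and all others, including $x_j$, at $0$. The $d+1$ nonzero matrices in the sum are linearly independent. An element of the kernel therefore vanishes at $d+1$ affinely independent points, and is zero.
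\end{proof}

Now let $f\in\F^N$ be a null vector, so that the coefficients of each $\ell_i$ lie in $\F$. Fix $j$ and $\alpha$. Write $u\mapsto u'$ for formal differentiation in the rational function field $\F$ with respect to the $\alpha$th coordinate of $x_j$. On polynomials the prime acts on the coefficients. Differentiating (\ref{normal}) for a monomial $P$ gives
\begin{equation*}
\sum_{k\in S_i}\big(f_k'-\ell_i'(x_k)\big)P(x_k)+\mathbf 1_{j\in S_i}\,\partial_\alpha\big((f_j-\ell_i)P\big)(x_j)=0,
\end{equation*}
where $f_j$ is a constant function in the last term. By linearity this holds for all $P\in\mathcal P_2$. For $P\in Q_i$ the affine term drops out:
\begin{equation}\label{derivative}
\sum_{k\in S_i}f_k'P(x_k)=-\mathbf 1_{j\in S_i}\,\partial_\alpha\big((f_j-\ell_i)P\big)(x_j).
\end{equation}

\section{The Null Space of the Penalty}

We begin with an example of an extra null vector.

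\begin{defn}
A \textit{twin set} is a set $G$ of $q+1$ sample points such that every $S_i$ either contains $G$ or is disjoint from it. A sample point is \textit{crowded} if at least $q$ other sample points lie within distance $\epsilon K^{-1}\log^{12}N$ of it.
\end{defn}

Any $q+1$ sample points in a chart support a nonzero vector $g$ with $\sum_k g_kP(x_k)=0$ for all $P\in\mathcal P_2$. We call it their \textit{dependency}. It is unique up to scale and nonzero at all $q+1$ points. The dependency of a twin set satisfies (\ref{normal}) with every $\ell_i=0$, so it is a null vector.

A set of diameter $\epsilon/K$ is cut by a bounded number of neighborhoods on average. A given point has $q$ others that close with probability of order $K^{-\kappa}$. This suggests that there are about $NK^{-\kappa}$ twin sets. To state the constant, for $\eta=(\eta_1,\dots,\eta_q)\in(\R^d)^q$ and $\eta_0=0$ put
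\begin{equation*}
W(\eta)=\int_{S^{d-1}}\Big(\max_{0\leq k\leq q}\ip{\eta_k}{u}-\min_{0\leq k\leq q}\ip{\eta_k}{u}\Big)\,du,
\end{equation*}
where $du$ is surface measure, and define
\begin{equation*}
m_N=\frac{N}{K^{\kappa}}\cdot\frac1{(q+1)!}\int_{(\R^d)^q}e^{-W(\eta)}\,d\eta\cdot\int_{\M}\rho(x)^{1-\kappa}\,dx .
\end{equation*}

The difficulty is to exclude all other null vectors, including those spread over the whole manifold. That is the content of our first theorem.

\begin{thm}\label{structure}
With high probability,
\begin{equation*}
\ker\HH=\mathcal N(\mathbf X)\oplus\{g\in\ker\HH: g\text{ is supported on crowded points}\}.
\end{equation*}
\end{thm}

\begin{thm}\label{law}
Let $\nu_N=\dim\ker\HH$.
\begin{enumerate}
\item If $m_N\to0$, that is, if $K/N^{1/\kappa}\to\infty$, then $\ker\HH=\mathcal N(\mathbf X)$ with high probability.
\item If $m_N\to m\in(0,\infty)$, then $\nu_N-\nu$ converges in distribution to $\mathrm{Poisson}(m)$. With high probability, $\ker\HH$ is spanned by $\mathcal N(\mathbf X)$ and the dependencies of pairwise disjoint twin sets.
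\item If $m_N\to\infty$, then $\nu_N/m_N\to1$ in probability.
\end{enumerate}
\end{thm}

The idea of the proof is as follows. By (\ref{derivative}), a point at which a null vector differs from its local fit contributes $d+1\geq3$ dimensions to the range of the constraint map, although it carries only one unknown. Contributions of different points are independent if each point is the highest point of some neighborhood, in a common direction. For a random direction, more than a third of the points have this property. This forces a null vector to be affine outside a sparse set. A separate argument then shows that a sparse vector violates some constraint unless it lives on crowded points.

\section{Rigidity of Local Quadratic Fits}

\subsection{Counting Estimates}

In this section all lengths are multiplied by $N^{1/d}$, and $\rho$ keeps its values. The neighborhood radius becomes $R=K^{1/d}$, and the number $\#A$ of sample points in a set $A$ has mean $\int_A\rho$. Constants $c,C>0$ depend only on $\M,\rho,a$ and may change from line to line. We take $N$ large and put
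\begin{equation*}
\Lambda=\log^2N,\qquad h=R^{-\frac{d-1}{d+1}},\qquad \Delta=h^{-d}=(R/h)^{\frac{d-1}2},\qquad \tau=\Lambda^4R^{1-d},\qquad \delta=\Lambda^2\tau .
\end{equation*}
Any positive power of $R$ dominates any power of $\Lambda$. The distance in the definition of a crowded point is now $\delta$. Call a sample point \textit{isolated} if no other lies within distance $\Lambda h$ of it.

For a unit vector $\theta$ and $0<t\leq R$, let
\begin{equation*}
\Cp(x,\theta,t)=\{y\in B(x,R):\ip{y-x}{\theta}\geq R-t\}.
\end{equation*}
Its volume is $V(t)\asymp t(Rt)^{(d-1)/2}$, so $V(h)\asymp1$. Note that $y\in\Cp(x,\theta,t)$ if and only if $x\in\Cp(y,-\theta,t)$.

Since $\M$ is compact with smooth boundary, we may fix, before rescaling, finitely many small balls called \textit{patches} with the following properties. Each has a chart defined near its closure. Every ball $B(z,\Lambda^4R)$ with $z\in\M$ lies in a patch. Each patch has a unit vector $\n$ such that, for $y\in\M$ in the patch,
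\begin{equation}\label{cone}
|x-y|\leq2R,\quad\ip{x-y}{\n}\geq R/10\quad\Longrightarrow\quad x\in\M .
\end{equation}
At the boundary one takes $\n$ to be an inward normal. For a given patch, let $\omega$ be the uniform probability measure on $\Sigma=\{\theta\in S^{d-1}:\ip{\theta}{\n}\leq-1/2\}$. By (\ref{cone}), $\Cp(y,-\theta,t)\subset\M$ when $\theta\in\Sigma$ and $t\leq1$.

We use three standard probabilistic facts. First, for a class of sets of bounded VC dimension, with high probability $|\#A-\E\#A|\leq\frac12\E\#A+C\log N$ for all $A$ in the class \cite[Section 5.1]{bbl}. So we may assume that
\begin{equation}\label{count}
c\vol(A\cap\M)-C\log N\leq\#A\leq C\vol(A)+C\log N
\end{equation}
for all balls, caps and spherical shells $A$ of diameter at most $\Lambda^4R$.

Second, let $\Pi$ be the Poisson process of intensity $\rho$. It has exactly $N$ points with probability at least $cN^{-1/2}$. Hence a property that fails for $\Pi$ with probability at most $N^Ce^{-c\Lambda}$ holds for the sample with high probability. By the Mecke formula, a property of every sample point can be checked in this way at a deterministic point $y\in\M$ added to $\Pi$.

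Third, if $0\leq\varphi\leq C/\Lambda$ and $\int\varphi\rho\leq C$, then Bernstein's inequality gives
\begin{equation}\label{bernstein}
\mathbb P\Big(\sum_{x\in\Pi}\varphi(x)>\int\varphi\rho+0.005\Big)\leq e^{-c\Lambda}.
\end{equation}

\begin{lemma}\label{clusters}
With high probability, every ball $B(z,\Lambda^3R)$ with $z\in\M$ contains at most $\Lambda^CK/\Delta$ sample points that are not isolated, and at most $C\Lambda^2$ crowded points.
\end{lemma}

\begin{proof}
Let $(k,r)$ be $(1,\Lambda h)$ or $(q,\delta)$. Consider the balls of radius $2r$ about a maximal $r$-separated subset of $\M$. They fall into $O(1)$ families of pairwise disjoint balls. A point with $k$ others within distance $r$ lies in such a ball holding at least $k+1$ points. For $\Pi$, each ball does so with probability at most $Cr^{d(k+1)}$, independently within a family.

At most $C\Lambda^{3d}K/r^d$ of the balls meet $B(z,2\Lambda^3R)$. By Chernoff's bound, at most $C(\Lambda^{3d}Kr^{dk}+\Lambda)$ of them hold $k+1$ or more points, except with probability $e^{-c\Lambda}$. Take a union bound over an $R$-net of centers $z$. Each small ball holds at most $\Lambda$ points by (\ref{count}). Finally, $(\Lambda h)^d=\Lambda^d/\Delta$ and $\Lambda^{3d}K\delta^{dq}\to0$.
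\end{proof}

Say that $i$ \textit{exposes} $j$ in direction $\theta$ if $x_j\in\Cp(x_i,\theta,C_0h)$ and $x_j$ maximizes $\ip{\cdot}{\theta}$ over $S_i$. Here $C_0$ is a constant with $V(C_0h)\min_{\M}\rho\geq1$. In the next lemma it matters that $0.35>1/3$.

\begin{lemma}\label{exposed}
With high probability, for every patch and every isolated point $j$ in it, the set of $\theta\in\Sigma$ in which some $i$ exposes $j$ has $\omega$-measure at least $0.35$.
\end{lemma}

\begin{proof}
Add a point $y$ to $\Pi$, and define $h_0\leq C_0h$ by $\rho(y)V(h_0)=1$. Let $\Sigma_0$ be the set of $\theta\in\Sigma$ for which $\Cp(y,-\theta,h_0)$ meets $\Pi$. For $\theta\in\Sigma_0$, let $t(\theta)$ be the least $t$ such that $\Cp(y,-\theta,t)$ contains a point $x(\theta)$ of $\Pi$. Put
\begin{equation*}
v(\theta)=\rho(y)V(t(\theta)),\qquad A_\theta=\Cp(x(\theta),\theta,t(\theta)).
\end{equation*}
Then $A_\theta$ is the part of $B(x(\theta),R)$ that is at least as high as $y$. So $x(\theta)$ exposes $y$ whenever $A_\theta\cap\Pi=\varnothing$. The set of such directions has measure at least
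\begin{equation}\label{union}
\omega(\Sigma_0)-\sum_{x\in\Pi}\varphi(x),\qquad\text{where }\varphi(x)=\omega\{\theta\in\Sigma_0:x\in A_\theta\}.
\end{equation}

If $x\in A_\theta$, then $|x-y|\leq C\sqrt{Rh}$ and $0\leq\ip{x-y}{\theta}\leq h_0$. Thus $\varphi$ is supported in $B(y,R/2)$ and $\varphi(x)\leq Ch/|x-y|$. On the other hand, $\Sigma_0$, $v$ and $\varphi$ are determined by the points outside $B(y,R/2)$. Condition on those points and apply (\ref{bernstein}) to $\varphi(x)\mathbf 1_{|x-y|>\Lambda h}$. By Fubini's theorem and the continuity of $\rho$, we have $\int\varphi\rho\leq\int_{\Sigma_0}v\,d\omega+o(1)$. Outside an event of probability $e^{-c\Lambda}$, if $y$ is isolated then (\ref{union}) is therefore at least
\begin{equation*}
\int_\Sigma\psi\,d\omega-0.006,\qquad\text{where }\psi=(1-v)\mathbf 1_{\Sigma_0}.
\end{equation*}

The caps $\Cp(y,-\theta,h_0)$ lie in $\M$, so the Poisson void probabilities give, uniformly in $y$ and $\theta$,
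\begin{equation*}
\E\psi(\theta)=\int_0^1(1-e^{-s})\,ds+o(1)=e^{-1}+o(1).
\end{equation*}
The variable $\psi(\theta)\in[0,1]$ depends only on the points in this cap. Caps whose directions are more than $C\sqrt{h/R}$ apart are disjoint. Partition $\Sigma$ into $O(\Delta)$ cells using a maximal $\sqrt{h/R}$-separated set. The integrals of $\psi$ over the cells are at most $C/\Delta$, and they fall into $O(1)$ families of independent variables. By Hoeffding's inequality, $\int\psi\,d\omega\geq e^{-1}-0.005$ except with probability $Ce^{-c\Delta}$. Since $e^{-1}-0.011>0.35$, the lemma follows.
\end{proof}

\subsection{A Dimension Count}

Fix a null vector $f\in\F^N$ with local fits $\ell_i$, and a ball $B$ contained in a patch. Let $J$ be the set of sample points in $B$, and $I$ the set of $i$ with $B(x_i,R)\subset B$.

A \textit{labeling} consists of a set $F\subset J$ of \textit{free} points, a finite set $\mathcal L$ of affine functions with coefficients in $\F$, and for each $j\in J\setminus F$ a label $b_j\in\mathcal L$ with $b_j(x_j)=f_j$. Its \textit{size} is
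\begin{equation*}
D=|F|+(d+1)|\mathcal L| .
\end{equation*}
A \textit{pair} is an $(i,j)$ with $i\in I$ and $j\in S_i$. It is \textit{active} if $j\in F$ or $b_j\neq\ell_i$. It is \textit{strong} if $j\in F$ and $f_j\neq\ell_i(x_j)$.

For almost every direction $\theta$, the heights $\ip{x_j}{\theta}$ are distinct, and we use only such directions. The \textit{leader} of $i$ is the highest $j$ for which $(i,j)$ is active, if there is one. A point $j$ is a \textit{strong leader} if it is the leader of some $i$ with $(i,j)$ strong.

\begin{prop}\label{leaders}
In each direction, at most $D$ points are leaders and at most $D/3$ points are strong leaders. Moreover, at most $C\Lambda D$ indices $i\in I$ have $\ell_i\notin\mathcal L$.
\end{prop}

\begin{proof}
Define $H:\R^J\to\bigoplus_{i\in I}Q_i^*$ by $(Hu)_i(P)=\sum_{k\in S_i}u_kP(x_k)$. Let $Y\subset\R^J$ be the space of vectors that are arbitrary on $F$ and affine on each class of equally labeled points. Then $\dim H(Y)\leq D$.

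For $j\in F$, let $b_j$ denote the constant function $f_j$. Fix $j\in J$ and $\alpha$, and differentiate as in Section 2.2. The vector $u_k=f_k'-\mathbf 1_{k=j}\,\partial_\alpha b_j$ satisfies $u_k=b_k'(x_k)$ for $k\notin F$, so $u\in Y$. By (\ref{derivative}),
\begin{equation*}
(Hu)_i(P)=-\mathbf 1_{j\in S_i}\,\partial_\alpha\big((b_j-\ell_i)P\big)(x_j).
\end{equation*}
Let $E_j\subset H(Y)$ be spanned by these $d$ vectors and, if $j\in F$, by the image under $H$ of the $j$th coordinate vector. The projection of $E_j$ to $Q_i^*$ is zero unless $(i,j)$ is an active pair. By Lemma \ref{jets}, it is nonzero for an active pair and has dimension $d+1\geq3$ for a strong pair.

List the leaders $j_1,j_2,\dots$ by increasing height. For each $r$ choose $i_r$ with leader $j_r$, making the pair strong if possible. For $s>r$, the space $E_{j_s}$ projects to zero in $Q_{i_r}^*$. Hence $\dim\sum_rE_{j_r}$ is at least the sum over $r$ of the dimensions of the projections of $E_{j_r}$ to $Q_{i_r}^*$. This proves the first two bounds.

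For the last, take $\theta\in-\Sigma$ and $t$ with $V(t)=\Lambda$. For $i\in I$, the set $\Cp(x_i,\theta,t)$ lies in $\M$ and contains a sample point by (\ref{count}). If $\ell_i\notin\mathcal L$, all pairs $(i,j)$ are active, so the leader $j$ of $i$ lies in this cap. Then $x_i\in\Cp(x_j,-\theta,t)$, which contains at most $C\Lambda$ points.
\end{proof}

Suppose that $0\neq g\in\F^N$ is a null vector with support $T$. In each patch, declare the points of $T$ free and give the others the label $0$. Summing the last bound over the patches shows that the local fits of $g$ satisfy
\begin{equation}\label{few}
|\{i:\ell_i\neq0\}|\leq C\Lambda|T| .
\end{equation}

\subsection{Null Vectors Are Nearly Affine}

Call a vector \textit{sparse} if it has at most $KR^{-1/7}$ nonzero entries in each ball $B(z,R/20)$ with $z\in\M$.

\begin{prop}\label{nearly}
With high probability, every null vector $f\in\F^N$ is the sum of an element of $\mathcal N(\mathbf X)$ and a sparse null vector.
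\end{prop}

\begin{proof}
We argue deterministically from (\ref{count}) and Lemmas \ref{clusters} and \ref{exposed}. Fix $z\in\M$ and a patch containing $B(z,\Lambda^4R)$.

\medskip
\textbf{Step 1: a small labeling.} Put $s=\Delta/\Lambda^2$ and label the points of $B(z,\Lambda R)$ greedily. As long as some affine function over $\F$ agrees with $f$ at more than $s$ unlabeled points, add it to $\mathcal L$ and use it to label all those points. The points that remain are free. Then $|\mathcal L|\leq C\Lambda^dK/s\leq\Lambda^CK/\Delta$.

For $4\leq t\leq\Lambda$, restrict the labeling to $B(z,tR)$, keeping $\mathcal L$. Let $F_t$ be its free set and $D_t$ its size. Call a pair $(i,j)$ \textit{weak} if $j$ is free and $f_j=\ell_i(x_j)$. By construction, $i$ belongs to at most $s$ weak pairs, and to none if $\ell_i\in\mathcal L$. By Proposition \ref{leaders}, there are at most $Cs\Lambda D_t$ weak pairs.

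Let $t\geq6$. If $i$ exposes $j\in F_{t-2}$, then $B(x_i,R)\subset B(z,tR)$ and $j$ is the leader of $i$. So either $j$ is a strong leader or $(i,j)$ is weak. A given $i$ exposes a given $j$ only in directions within angle $C\sqrt{h/R}$ of $x_j-x_i$, and these have $\omega$-measure at most $C/\Delta$. Average over $\theta\in\Sigma$ and use Lemmas \ref{clusters} and \ref{exposed}:
\begin{equation*}
0.35\,\big(|F_{t-2}|-\Lambda^CK/\Delta\big)\leq\frac{D_t}{3}+\frac{Cs\Lambda D_t}{\Delta}=\Big(\frac13+o(1)\Big)D_t .
\end{equation*}
Hence $|F_{t-2}|\leq0.96\,|F_t|+\Lambda^CK/\Delta$. Iterate over the even integers $t\leq\Lambda$. Since $0.96^{\Lambda/2}N\to0$, we obtain
\begin{equation}\label{small}
D:=D_4\leq\Lambda^CK/\Delta .
\end{equation}

\textbf{Step 2: one label dominates.} Work in $B(z,4R)$. Call $(i,j)$ a \textit{rim pair} if $R-\Lambda\leq|x_i-x_j|\leq R$, and let $A$ be the number of active rim pairs. For such a pair and $\theta$ within angle $\sqrt{\Lambda/R}$ of $x_j-x_i$, the point $x_j$ lies in $\Cp(x_i,\theta,2\Lambda)$, and so does the leader of $i$. For fixed $\theta$ there are at most $D$ choices of this leader, then at most $CV(2\Lambda)$ choices of $i$, and then at most $CV(2\Lambda)$ choices of $j$. Integrating over $S^{d-1}$ gives $A(\Lambda/R)^{(d-1)/2}\leq CDV(2\Lambda)^2$. Thus
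\begin{equation*}
A\leq\Lambda^CR^{3(d-1)/2}D .
\end{equation*}

Let $B_1=B(z,R/10)$ and $B_2=B(z+R\n,R/10)$. Each contains at least $cK$ sample points. We claim that for $x_j\in B_1$ and $x_k\in B_2$, at least $cR^{d-2}$ indices $i$ form rim pairs with both $j$ and $k$.

The points $x$ at distance $R-\Lambda/2$ from both form a $(d-2)$-sphere of radius at least $R/2$, which is a pair of points if $d=2$. Write $x=(x_j+x_k)/2+\xi$, with $\xi\perp x_k-x_j$ and $|\xi|\leq R$. From $|x_k-x_j-R\n|\leq R/5$ we get $\ip{\xi}{\n}\geq-R/5$, and so $\ip{x-x_j}{\n}\geq R/5$. By (\ref{cone}), the $\Lambda/2$-neighborhood of this sphere lies in $\M$. It contains at least $c(R/\Lambda)^{d-2}$ disjoint balls of radius $\Lambda/2$, and (\ref{count}) proves the claim.

Call such $j,k$ \textit{discordant} unless they carry the same label. If they are discordant, then for each $i$ in the claim one of the two rim pairs is active. Each $i$ is in at most $C\Lambda R^{d-1}$ rim pairs. Counting triples $(i,j,k)$, the number of discordant $(j,k)$ is at most
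\begin{equation*}
\frac{CA\Lambda R^{d-1}}{R^{d-2}}\leq\Lambda^CKR^{(d-1)/2}D .
\end{equation*}
Now $\Delta R^{-(d-1)/2}=R^{(d-1)^2/(2d+2)}\geq R^{1/6}$. By (\ref{small}), some $x_k\in B_2$ is discordant with at most $KR^{-1/7}$ points of $B_1$. This $k$ is not free. Its label, which we call $b^z$, agrees with $f$ at all but $KR^{-1/7}$ of the sample points in $B_1$.

\medskip
\textbf{Step 3: gluing.} If $z,z'\in\M$ are within distance $R/20$, then $b^z$ and $b^{z'}$ agree at $cK-2KR^{-1/7}\geq d+1$ or more sample points of $B(z,R/20)$. They therefore coincide. So $\zeta(z)=b^z(z)$ defines an element of $\mathcal N$ equal to $b^z$ on $\M\cap B(z,R/20)$, and $f-\zeta(\mathbf X)$ is a sparse null vector.
\end{proof}

\subsection{Sparse Vectors}

For any $g\in\R^N$, define
\begin{equation*}
\Omega(g)=\Big\{x\in\M:\sum_{k:\,x_k\in B(x,R)}g_kP(x_k)\neq0\text{ for some }P\in\mathcal P_2\Big\}.
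\end{equation*}
If $g$ is a null vector and $x_i\in\Omega(g)$, then $\ell_i\neq0$ by (\ref{normal}). So (\ref{few}) bounds $\#\Omega(g)$ from above. The next two lemmas bound it from below.

\begin{lemma}\label{patterns}
With high probability, every $g\in\R^N$ with support $T\neq\varnothing$ satisfies $\#\Omega(g)\geq c\vol\Omega(g)-\Lambda|T|$.
\end{lemma}

\begin{proof}
The inequality is trivial if $|T|>N/2$. Fix an index set $T$ of size $t\leq N/2$ and condition on its points. Balls have bounded VC dimension, so $\{k\in T:x_k\in B(x,R)\}$ takes at most $N^C$ values as $x$ varies. For each value, the condition $x\notin\Omega(g)$ defines a linear subspace of $\R^T$. The set $\Omega(g)$ is determined by the intersection of those subspaces that contain $g$, and this is already an intersection of at most $t$ of them. Hence there are at most $N^{Ct}$ possible sets $\Omega$.

For each of them, the number of the other $N-t$ points in $\Omega$ is binomial with mean at least $2c\vol\Omega$. If the mean is less than $\Lambda t$, there is nothing to prove. Otherwise the count falls below half its mean with probability at most $e^{-\Lambda t/8}$. The union bound over $T$ and $\Omega$ is $\sum_{t\geq1}N^{Ct}e^{-\Lambda t/8}=o(1)$.
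\end{proof}

\begin{lemma}\label{volume}
With high probability, every sparse $g$ satisfies $\vol\Omega(g)\geq c\Lambda^4|T^\circ|$, where $T^\circ$ is the set of uncrowded points in its support $T$.
\end{lemma}

\begin{proof}
For $y\in\M$, choose a patch containing $B(y,\Lambda^4R)$. Say that $x$ \textit{blocks} $\theta\in\Sigma$ at $y$ if $x$ is within distance $2\tau$ of the sphere $\partial B(y-R\theta,R)$. Let $\beta_y(x)$ be the $\omega$-measure of the directions that $x$ blocks. With $r=|x-y|$, blocking implies
\begin{equation*}
\Big|\frac{\ip{y-x}{\theta}}{r}-\frac r{2R}\Big|\leq\frac{3\tau}r .
\end{equation*}
Any coordinate of $\theta$ has density at most $C(1-u^2)^{-1/2}$ at $u\in(-1,1)$. Writing $R_1=R^{7/8}$, we deduce that
\begin{equation}\label{beta}
\beta_y(x)\leq C\sqrt{\tau/r}\quad\text{for all }r>0,\qquad \beta_y(x)\leq C\tau/R_1\quad\text{for }R_1\leq r\leq2R-R_1 .
\end{equation}

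Let $O$ be the region where $\delta<r<R_1$ or $r>2R-R_1$. On $O$ we have $\beta_y\leq C/\Lambda$. For fixed $\theta$, the blocking points of $O$ lie within $C\sqrt{RR_1}$ of $y$ or of $y-2R\theta$. By Fubini's theorem,
\begin{equation*}
\int_O\beta_y\leq C\tau(RR_1)^{(d-1)/2}=C\Lambda^4(R_1/R)^{(d-1)/2}=o(1).
\end{equation*}
By (\ref{bernstein}), with high probability the following holds at every sample point $y$: the directions blocked by sample points in $O$ have measure at most $1/4$.

Now let $g$ be sparse and $j\in T^\circ$, and take $y=x_j$. By (\ref{beta}), the points of $T$ with $R_1\leq r\leq2R-R_1$ block a set of measure at most
\begin{equation*}
CKR^{-1/7}\tau/R_1=C\Lambda^4R^{6/7-7/8}=o(1).
\end{equation*}
So for a set of $\theta$ of measure at least $1/2$, every blocking point of $T$ is within distance $\delta$ of $x_j$. There are at most $q$ such points, counting $x_j$, because $j$ is not crowded.

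For such $\theta$ and $0<t<\tau$, consider $x^\pm=x_j-(R\pm t)\theta\in\M$. Any point of $T$ lying in exactly one of the two balls $B(x^\pm,R)$ blocks $\theta$, and $x_j$ is such a point. Evaluations at $q$ or fewer sample points are independent on $\mathcal P_2$. The functionals in the definition of $\Omega(g)$ thus differ at $x^+$ and $x^-$, so one of these two points belongs to $\Omega(g)$.

The points of $\Omega(g)$ found in this way form a set $\Omega_j$ of volume at least $c\tau R^{d-1}=c\Lambda^4$. If a point of $\Omega_j$ obtained from $\theta$ also lies in $\Omega_k$, then $x_k$ blocks $\theta$ at $x_j$. So no point lies in more than $q$ of the sets $\Omega_j$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{structure}}

\begin{proof}
The kernel has a basis in $\F^N$. Every null vector is a linear combination of null vectors of minimal support, each supported within its own support. By Proposition \ref{nearly}, it suffices to show that a sparse null vector $g\neq0$ of minimal support $T$ has $T^\circ=\varnothing$.

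By minimality, the null vectors supported in $T$ form a line, so we may take $g\in\F^N$. Lemmas \ref{patterns} and \ref{volume} and the bound (\ref{few}) give
\begin{equation}\label{uncrowded}
|T^\circ|\leq C\Lambda^{-3}|T| .
\end{equation}
Join two points of $T$ if their distance is at most $2R$. No $S_i$ meets two components of this graph, so the restriction of $g$ to a component is a null vector. By minimality the graph is connected.

Suppose $T^\circ\neq\varnothing$. From a crowded point of $T$, follow a shortest path to $T^\circ$. All its vertices but the last are crowded, so by Lemma \ref{clusters} it has fewer than $\Lambda^3/2$ steps. Thus every crowded point of $T$ is within $\Lambda^3R$ of a point of $T^\circ$. Using Lemma \ref{clusters} again, $|T|\leq C\Lambda^2|T^\circ|$. This contradicts (\ref{uncrowded}).

Finally, an element of $\mathcal N$ vanishing at all uncrowded points vanishes at $d+1$ sample points of an interior ball of radius $R$. It is then zero, since $\M$ is connected. So the sum is direct and $\dim\mathcal N(\mathbf X)=\nu$.
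\end{proof}

\subsection{Proof of Theorem \ref{law}}

\begin{lemma}\label{twins}
With high probability the following holds. If a set $G$ of $q+1$ sample points has diameter at most $2\delta$ and supports a nonzero null vector, then $G$ is a twin set and the vector is its dependency.
\end{lemma}

\begin{proof}
It suffices to consider $g\in\F^N$. At least $cK$ neighborhoods contain $G$, and by (\ref{few}) one of them has $\ell_i=0$. By (\ref{normal}), $g$ is the dependency of $G$. Scale it so that its entries are rational functions of the coordinates of $G$ alone.

Let $S_i$ meet $G$, and choose $j\in S_i\setminus G$. For differentiation with respect to any coordinate of $x_j$ we have $g'=0$, and also $g_j=0$. So (\ref{derivative}) gives $\partial_\alpha(\ell_iP)(x_j)=0$ for all $\alpha$ and $P\in Q_i$. By Lemma \ref{jets}, $\ell_i=0$. Then (\ref{normal}) is a nontrivial relation on $\mathcal P_2$ among the evaluations at $G\cap S_i$. This forces $G\subset S_i$.
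\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
Let $Z$ be the number of twin sets of diameter at most $\delta$. We compare $\nu_N-\nu$ with $Z$, and then compute the moments of $Z$.

\medskip
\textbf{Comparison.} Call a crowded point $x_j$ \textit{regular} if $B(x_j,2\delta)$ contains exactly $q+1$ sample points and no crowded point has distance in $(2\delta,3R]$ from $x_j$. Let $Z'$ count the other crowded points. Since $\delta^d=\Lambda^{6d}K^{1-d}$,
\begin{equation}\label{irregular}
\E Z'\leq CN\delta^{dq}\big(\delta^d+K\delta^{dq}\big)\leq\Lambda^Cm_N/K .
\end{equation}

Join crowded points at distance at most $2R$. The null vectors supported on crowded points split as a direct sum over the components. Each set counted by $Z$ lies in one component.

A component containing a regular point $x_j$ is contained in the set $G$ of the $q+1$ points in $B(x_j,\delta)$. It equals $G$ exactly when $G$ has diameter at most $\delta$. By Lemma \ref{twins}, it contributes one null direction if $G$ is counted by $Z$, and none otherwise. The remaining components hold at most $Z'$ points in total. They contribute at most $Z'$ null directions and, by (\ref{count}), at most $\Lambda^qZ'$ to $Z$. By Theorem \ref{structure}, with high probability
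\begin{equation}\label{compare}
|\nu_N-\nu-Z|\leq\Lambda^qZ' .
\end{equation}

\textbf{First moment.} A set $G$ of $q+1$ points of diameter at most $\delta$ is a twin set exactly when no sample point lies in
\begin{equation*}
A(G)=\bigcup_{x\in G}B(x,R)\setminus\bigcap_{x\in G}B(x,R).
\end{equation*}
This region is disjoint from $G$ and has volume at most $\Lambda^C$. Given $G$, it is empty with probability $(1+o(1))\exp(-\int_{A(G)}\rho)$, uniformly in $G$.

Write the points of $G$ as $y+R^{1-d}\eta_k$, with $\eta_0=0$. In polar coordinates about $y$, the ball about the $k$th point has radial function $R+R^{1-d}\ip{\eta_k}{u}+O(\delta^2/R)$. Hence $\vol A(G)=W(\eta)+o(1)$. If $y$ corresponds to a fixed interior point of the unscaled manifold, it follows that $\int_{A(G)}\rho\to\rho(y)W(\eta)$. For every $y\in\M$, the directions $u\in-\Sigma$ alone give $\int_{A(G)}\rho\geq c\max_k|\eta_k|-o(1)$, by (\ref{cone}). Dominated convergence yields, with $y$ in the original units,
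\begin{equation*}
\E Z=(1+o(1))\frac{NK^{-\kappa}}{(q+1)!}\int_{\M}\int_{(\R^d)^q}\rho(y)^{q+1}e^{-\rho(y)W(\eta)}\,d\eta\,dy=(1+o(1))\,m_N .
\end{equation*}
The last step uses that $W$ is homogeneous of degree one and that $q+1-dq=1-\kappa$.

\medskip
\textbf{Higher moments.} Fix $k\geq2$; constants may now depend on $k$. The factorial moment $\E(Z)_k$ counts ordered $k$-tuples of distinct sets. If their mutual distances exceed $3R$, the regions $A(G)$ are disjoint from each other and from all $k$ sets. The probability that all are empty then factorizes up to $1+o(1)$. Dropping the distance restriction from the resulting product integral changes it by at most $\Lambda^C(K/N)m_N^k$. These tuples therefore contribute $(1+o(1))m_N^k$.

For the other tuples, discard the emptiness requirement. Group the sets into classes by linking those within distance $3R$. There are at most $k-1$ classes, and each contributes a factor at most $\Lambda^Cm_N$. Some class contains two overlapping sets or two disjoint sets within distance $3R$. As in (\ref{irregular}), it gains a further factor $C(\delta^d+K\delta^{dq})\leq\Lambda^C/K$. Thus
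\begin{equation*}
\E(Z)_k=(1+o(1))\,m_N^k+o\big((1+m_N)^{k-1}\big).
\end{equation*}

If $m_N$ is bounded, then $Z'=0$ with high probability by (\ref{irregular}). In that event $\nu_N-\nu=Z$, and the extra null space is spanned by the dependencies of $Z$ disjoint twin sets. Part 1 follows from Markov's inequality, and part 2 from the method of moments. If $m_N\to\infty$, the first two moments give $Z/m_N\to1$ in probability, and (\ref{irregular}) and (\ref{compare}) give part 3.
\end{proof}

\section{Hessian Splines}

\subsection{Heavy Smoothing}

A thin-plate spline tends to the linear regression fit as $\lambda\to\infty$. We can now say when the Hessian spline does the same.

\begin{cor}
The probability, over the design, that $\lim_{\lambda\to\infty}\hat g$ is the least squares fit of $\mathbf y$ from $\mathcal N(\mathbf X)$ for every $\mathbf y\in\R^N$ equals $e^{-m_N}+o(1)$.
\end{cor}

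\begin{proof}
The limit is the orthogonal projection of $\mathbf y$ onto $\ker\HH$, so the event is $\ker\HH=\mathcal N(\mathbf X)$. Apply Theorem \ref{law} along subsequences on which $m_N$ converges in $[0,\infty]$.
\end{proof}

For a Euclidean domain, this is also the event that the null space used by Hessian Eigenmaps consists exactly of the affine functions of the true coordinates.

\subsection{Prediction at Unlabeled Points}

The weighted spline of \cite{kim} solves $(\mathbf W+\lambda\HH)\hat g=\mathbf W\mathbf y$ with $\mathbf W=\diag(\mathbf w)$. Giving weight zero to points without a response turns it into a prediction method, as in semi-supervised Hessian regression \cite{ksh}. The same threshold decides whether its predictions are unique.

\begin{cor}
Let $\M\subset\R^d$ and $\lambda>0$.
\begin{enumerate}
\item If $K/N^{1/\kappa}\to\infty$, then with high probability $\mathbf W+\lambda\HH$ is invertible for all $\mathbf w\geq0$ with at least $d+1$ positive entries.
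\item If $K/N^{1/\kappa}\to0$ and each point independently receives weight zero with a fixed probability $p>0$, then with high probability $\mathbf W+\lambda\HH$ is singular.
\end{enumerate}
\end{cor}

\begin{proof}
The matrix is singular exactly when a nonzero null vector of $\HH$ vanishes wherever $w_i>0$. In the first case all null vectors are affine, and $d+1$ sample points determine an affine function. In the second, the proof of Theorem \ref{law} gives at least $Z-\Lambda^qZ'$ disjoint twin sets, and this number tends to infinity in probability. Each of them has all its weights zero with probability $p^{q+1}$, independently.
\end{proof}

Thus $d+1$ responses determine the fit above the threshold, while below it responses at $99\%$ of the points do not. These are statements about exact solvability. The proof gives no lower bound on the smallest positive eigenvalue of $\HH$.

\subsection{Dimensionality}

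For $d=2,3,4$ the threshold is $K\asymp N^{1/6}$, $N^{1/20}$ and $N^{1/45}$. The requirement weakens as the dimension grows, for two reasons that correspond to the two factors of $\kappa=(d-1)q$. The chance that a point has a companion within distance $\epsilon/K$ is of order $K^{-(d-1)}$, and it takes $q$ companions to hide a vector from all quadratic polynomials. This adds an exact instance to the benefits of higher dimension discussed in \cite[Section 5.5]{kim}.

\end{document}
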